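\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\odd}{\operatorname{odd}}

\begin{document}

\title{Approximate Counting on Simultaneous Exchange\\ Jump Systems in Quasi-polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jump system in $[-L,L]^n$, given by a membership oracle and one of its points, admits linear and separable convex optimization in time polynomial in $n$ and $\log L$. In this paper we study the corresponding counting problem. We show that the number of points of a jump system with the simultaneous exchange property can be estimated within a factor $e^{\pm\varepsilon}$ by a randomized algorithm in time $(n/\varepsilon)^{O(\log n)}(\log L)^{O(1)}$. The same holds for the integer points of an integral bisubmodular polytope. No roundness of the convex hull is assumed. In particular, the degree sequences of the subgraphs of a multigraph, with multiplicities written in binary, can be counted approximately in quasi-polynomial time. The proof combines a separation property modulo two, a Poincar\'e inequality, and a discrete contraction lemma that retains the lattice structure in the thin directions.
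\end{abstract}

\section{Introduction}

Jump systems, due to Bouchet and Cunningham \cite{BC95}, give a common framework for matroids, delta-matroids, integral polymatroids, and degree sequences of graphs. Murota \cite{Mur21} singled out those that have a simultaneous exchange property. This class contains all constant-parity jump systems and is closed under projection, aggregation, Minkowski sum, and transformation by networks. By an observation of Geelen, each of its members becomes a constant-parity jump system when a parity coordinate is appended.

The coordinates of a jump system are typically capacities or multiplicities, so the natural size of a system in $[-L,L]^n$ is $n\log L$. Shioura and Tanaka \cite{ST07} showed that separable convex minimization takes time polynomial in this size. Here we ask for the \emph{number} of points.

Two groups of methods are available for such questions. The first uses local exchanges. It gives fully polynomial randomized approximation schemes for the bases of a matroid \cite{ALOV19} and for the common bases of two matroids \cite{CL26,OAI26}, and it applies to certain distributions on delta-matroids whose generating polynomials have no zeros in a sector \cite{AASV21}. A walk by local exchanges, however, needs at least of the order of $L$ steps to cross the system. The second group compares the count with a volume, and it requires the polytope to be thick in every direction \cite{DKM97,KV97}. A jump system can have holes throughout its convex hull, and its widths in different directions can take all orders of magnitude between $1$ and $L$. Its thin directions need not be coordinate directions.

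Our main result (Theorem~\ref{THmain}) is a randomized approximation scheme with running time
\[
(n/\varepsilon)^{O(\log n)}(\log L)^{O(1)}
\]
for all finite simultaneous exchange jump systems, and for the integer points of all integral bisubmodular polytopes. It needs only a membership oracle and one point. We do not obtain a bound polynomial in both $n$ and $\log L$, and we do not treat weights given by a jump M$^\natural$-convex function.

The algorithm selects a third of the coordinates with large range, each of which can be moved far at the expense of at most one unselected coordinate. It then runs a random walk with long steps on the marginal distribution of the selected coordinates, evaluating the marginal recursively. We do not know this marginal to be even approximately log-concave. In place of log-concavity we use a Poincar\'e inequality (Theorem~\ref{THpoin}) and a contraction lemma (Lemma~\ref{LMcontr}).

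Several ideas come from earlier work. The separation property is in the spirit of Lov\'asz's structure theory \cite{Lov97}; see also \cite{Liu26} for convexity on parity classes. The Poincar\'e inequality is proved by the Bochner method \cite{BCDP06}, using the rank-two signature condition familiar from \cite{ALOV19,BH20}. The use of auxiliary infeasible points in that proof was suggested by \cite{OAI26}. Shrinking a body towards an interior point and growing a sequence of boxes are standard in volume computation \cite{LS93}. To our recollection, companion preprints of \cite{OAI26} treat contingency tables and polymatroids with binary capacities by separating coarse and fine scales, and we claim no novelty for the polymatroid case.

Section~\ref{SCdef} fixes the terminology. Section~\ref{SCthm} states the theorems and proves the two structural ones. Section~\ref{SCalg} develops the algorithm, and Section~\ref{SCappl} gives some consequences.

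\section{Definitions}\label{SCdef}

Let $n\ge2$ and $N=\{1,\dots,n\}$. We write $e_i$ for the $i$th unit vector, $\|x\|$ for the $\ell_1$-norm, and $\odd(x)$ for the number of odd components of $x\in\ZZ^n$. Congruence of vectors modulo $2$ is meant componentwise. A \emph{step} is an element of $\Sigma=\{\pm e_i\mid i\in N\}$, and a \emph{root} is a nonzero sum of two steps. There are $2n^2$ roots. A step $s$ is an \emph{$(x,y)$-increment} if $s\cdot(y-x)>0$.

A nonempty set $J\subseteq\ZZ^n$ is a \emph{jump system} if it satisfies
\begin{description}
\item[(2-step axiom)] If $x,y\in J$ and $s$ is an $(x,y)$-increment, then $x+s\in J$, or $x+s+t\in J$ for some $(x+s,y)$-increment $t$.
\end{description}
It is a \emph{simultaneous exchange} (\emph{s.e.}) \emph{jump system} if it satisfies
\begin{description}
\item[(J$^\natural$-EXC)] If $x,y\in J$ and $s$ is an $(x,y)$-increment, then $x+s,\ y-s\in J$, or $x+s+t,\ y-s-t\in J$ for some $(x+s,y)$-increment $t$.
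\end{description}
A jump system has \emph{constant parity} (\emph{c.p.}) if the component sums of its points are congruent modulo $2$. Such a system satisfies (J$^\natural$-EXC), necessarily with the second alternative \cite[Lemma~2.1]{Mur06}. For finite $J$, the \emph{width} of coordinate $i$ is
\[
w_i=\max\Bigl\{1,\ \max_{x,y\in J}(x_i-y_i)\Bigr\},
\]
and we put $w_s=w_i$ for $s=\pm e_i$.

We use the following known facts.
\begin{description}
\item[(F1)] A nonempty intersection of a jump system with a box is a jump system, and so is a Minkowski sum of jump systems. The integer points of an integral bisubmodular polytope form a jump system; such a polytope is defined by inequalities with coefficient vectors in $\{0,\pm1\}^n$ \cite{BC95}.
\item[(F2)] Let $J$ be an s.e.\ jump system. Appending to each $x\in J$ the residue in $\{0,1\}$ of its component sum gives a c.p.\ jump system (Geelen; see \cite[Theorem~3.1]{Mur21}).
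\item[(F3)] A point $x$ of a finite jump system $J$ minimizes a linear function on $J$ if it does so on $\{y\in J\mid\|y-x\|\le2\}$ \cite{AFN95}.
\item[(F4)] Given a membership oracle and a point of a jump system $J\subseteq[-L,L]^n$, a separable convex function can be minimized on $J$ in time polynomial in $n$ and $\log L$ \cite{ST07}.
\end{description}
By (F4) we can compute the widths. By minimizing the distance to a box, we can also find a point of $J$ in that box or learn that there is none.

Our algorithm applies to the jump systems $J$ with the following \emph{separation property}.
\begin{description}
\item[(SEP)] For each $b\in\ZZ^n\setminus J$ there is $a\in\{0,\pm1\}^n$ such that
\begin{equation}\label{sep}
a\cdot(x-b)+\odd(x-b)\ge1\qquad(x\in J).
\end{equation}
\end{description}
This property is inherited by intersections with boxes, and it holds for the integer points of an integral bisubmodular polytope. It implies \emph{parity convexity}: an integer vector $b$ belongs to $J$ whenever it is a convex combination of points of $J$ congruent to $b$ modulo $2$.

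\begin{example}
The one-dimensional jump system $\{0,1,3,4\}$ violates parity convexity at $b=2$. Hence (SEP) does not follow from the 2-step axiom.
\end{example}

\begin{example}
For an even delta-matroid $\mathcal F\subseteq\{0,1\}^m$, let $J$ consist of the integer pairs $(u,v)\in[-L,L]^{2m}$ with $u+v\in\mathcal F$. This is a c.p.\ jump system, obtained by splitting. Each coordinate has width about $2L$, whereas each sum $u_i+v_i$ takes at most two values. For large $L$ we have $|J|\sim|\mathcal F|(2L)^m$, so the discrete structure does not disappear in the limit.
\end{example}

\section{Counting the points of a jump system}\label{SCthm}

\subsection{Theorems}

Throughout, $L\ge2$ and $0<\varepsilon\le1/2$. A jump system $J\subseteq[-L,L]^n$ is given by a membership oracle and one of its points. To \emph{estimate $|J|$ with accuracy $\varepsilon$} means to output a number that lies in $[e^{-\varepsilon}|J|,e^{\varepsilon}|J|]$ with probability at least $3/4$. Taking a median of $O(\log(1/\alpha))$ runs reduces the failure probability to $\alpha$.

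Our main result is the following.

\begin{theorem}\label{THmain}
Let $J\subseteq[-L,L]^n$ be an s.e.\ jump system or the set of integer points of an integral bisubmodular polytope. Then $|J|$ can be estimated with accuracy $\varepsilon$ in time $(n/\varepsilon)^{O(\log n)}(\log L)^{O(1)}$.
\end{theorem}
\begin{proof}
By (F2), an s.e.\ jump system may be replaced by a c.p.\ jump system of the same cardinality in $n+1$ variables. The claim then follows from Theorems~\ref{THsep} and~\ref{THcount}.
\end{proof}

\begin{theorem}\label{THsep}
Every c.p.\ jump system satisfies {\rm(SEP)}.
\end{theorem}
\begin{proof} See Section~\ref{SCsep}. \end{proof}

\begin{theorem}\label{THcount}
There is a threshold $R=(n/\varepsilon)^{O(1)}$ with the following property. If a jump system $J\subseteq[-L,L]^n$ satisfies {\rm(SEP)} and has $k$ coordinates of width greater than $R$, then $|J|$ can be estimated with accuracy $\varepsilon$ in time $(n/\varepsilon)^{O(\log(k+2))}(\log L)^{O(1)}$.
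\end{theorem}
\begin{proof} See Section~\ref{SCalg}. \end{proof}

The analysis rests on the next inequality, for which (SEP) is not needed.

\begin{theorem}\label{THpoin}
Let $J$ be a finite jump system and $g:\ZZ^n\to\RR$. If $\bar g$ is the average of $g$ over $J$, then
\begin{equation}\label{poin}
\sum_{x\in J}(g(x)-\bar g)^2\le4n\sum_{x\in J}\sum_{s\in\Sigma}w_s^2\,(g(x+s)-g(x))^2 .
\end{equation}
\end{theorem}
\begin{proof} See Section~\ref{SCpoin}. \end{proof}

\subsection{Proof of Theorem~\ref{THsep}}\label{SCsep}

Let $b\notin J$, let $p\in J$ be nearest to $b$, and let $s_0$ be a $(b,p)$-increment. After a translation we have $p=s_0$, and so $\|b\|=\|p-b\|-1$. Put
\[
S=\Sigma\cap J,\qquad a=\sum_{s\in S}s,\qquad B=\{i\mid e_i,-e_i\in S\}.
\]
The choice of $p$ gives $s\cdot b\le0$ for all $s\in S$. Hence $a\cdot b\le0$ and $b_i=0$ for $i\in B$. It therefore suffices to prove
\[
\mu(x):=a\cdot x+|\{i\in B\mid x_i\text{ is odd}\}|\ge1\qquad(x\in J).
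\]
Simultaneous exchange for the points $x$ and $s$, with the increment $s$, gives the following.
\begin{quote}
$(*)$ If $x\in J$, $s\in S$, and $s\cdot x\le0$, then $x+s-u\in J$ for some $u\in S$ with $u\cdot x>0$.
\end{quote}

For $i\in B$, replacing $J$ by the c.p.\ jump system $J+2\ZZ e_i$ does not change $S$. Indeed, let $x=t+2je_i\in J$, where $t\ne\pm e_i$ is a step and, by symmetry, $j>0$. By $(*)$ with $s=-e_i$, we have $t\in S$ or $x-2e_i\in J$. Induction on $j$ gives $t\in S$. We may thus assume that $J$ is invariant under translation by $\pm2e_i$ for all $i\in B$.

Suppose that $\mu(x)\le0$ for some $x\in J$, and choose $\|x\|$ minimum. Then $x_i\in\{0,\pm1\}$ for $i\in B$. Let $s\in S$ be a step in a coordinate outside $B$. If $s\cdot x<0$, then $(*)$ gives a point $x+s-u\in J$ of smaller norm. Adding $s$ raises $\mu$ by one and subtracting $u$ lowers it by one, which contradicts the choice of $x$. Hence $s\cdot x\ge0$ for all such $s$. Now $\mu(x)\le0$ forces $s\cdot x=0$ for every $s\in S$, and this contradicts $(*)$ for $s=s_0$.

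\subsection{Proof of Theorem~\ref{THpoin}}\label{SCpoin}

For $x\in\ZZ^n$ and $s,t\in\Sigma$, let $H_x(s,t)=1$ if $\{x,x+s,x+t,x+s+t\}$ meets $J$, and $H_x(s,t)=0$ otherwise. Let $V_d$ be the set of integer points at distance $d$ from $J$, so that $V_0=J$. For $y\in V_d$ with $d\in\{1,2\}$, put $A(y)=\{s\in\Sigma\mid y+s\in V_{d-1}\}$. For $h\in\RR^\Sigma$ and $C\subseteq\Sigma$ we write $h(C)=\sum_{s\in C}h_s$.

\begin{lemma}\label{LMlocal}
If $y\in V_1\cup V_2$ and $h(A(y))=0$, then $\sum_{s,t}H_y(s,t)h_sh_t\le0$.
\end{lemma}
\begin{proof}
Write $A=A(y)$, and first let $y\in V_1$. Suppose that $y+s+t\in J$ with $s,t\notin A$, and take $r\in A$. The 2-step axiom for $y+r$, $y+s+t$, and the increment $-r$ gives $s\in A$ or $t\in A$, a contradiction. Thus $H_y(s,t)=1$ exactly when $s\in A$ or $t\in A$, and the sum equals $h(A)(2h(\Sigma)-h(A))=0$.

Next let $y\in V_2$. Write $s\sim t$ if $y+s+t\in J$, which is now equivalent to $H_y(s,t)=1$. We claim that $s\sim t$ and $u\sim v$ imply $s\sim u$ or $s\sim v$. This is clear if $t\in\{u,v\}$. Otherwise it follows from the 2-step axiom for $y+s+t$, $y+u+v$, and the increment $-t$, because $y+s$ and $y$ are not in $J$. By the claim, the symmetric relation $\not\sim$ is transitive on $A$. Hence there are disjoint sets $C_1,\dots,C_m\subseteq A$ such that $s,t\in A$ satisfy $s\not\sim t$ exactly when they lie in a common $C_j$. The sum equals $h(A)^2-\sum_jh(C_j)^2\le0$.
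\end{proof}

Translate $J$ so that $0\in J$, and define
\[
\omega(x)=\exp\Bigl(-\sum_i\frac{x_i^2}{2nw_i^2}\Bigr),\qquad
\sigma_s=nw_s^2,\qquad
\lambda_s(x)=\sigma_s\sqrt{\frac{\omega(x+s)}{\omega(x)}},\qquad
\kappa_s=1-e^{-1/(2\sigma_s)}.
\]
Then $e^{-1/2}\le\omega\le1$ on $J$, and $\sigma_s\kappa_s\ge1/4$. Give the lattice edge $\{x,x+s\}$ the conductance
\[
c(x,x+s)=\omega(x)\lambda_s(x)=\sigma_s\sqrt{\omega(x)\omega(x+s)}\le\sigma_s.
\]
For $u:\ZZ^n\to\RR$, let $\mathcal E(u)$ be the sum of $c(x,y)(u(x)-u(y))^2$ over the edges $\{x,y\}$ that meet $J$, and put $h_s(x)=\lambda_s(x)(u(x+s)-u(x))$.

\begin{lemma}\label{LMboch}
For every $u:\ZZ^n\to\RR$,
\[
\sum_{x\in\ZZ^n}\omega(x)\Bigl(\sum_{s,t}H_x(s,t)h_s(x)h_t(x)-\sum_s\kappa_sH_x(s,s)h_s(x)^2\Bigr)\ge0 .
\]
\end{lemma}
\begin{proof}
Group the terms by the set $\{x,x+s,x+t,x+s+t\}$, which is a unit square or a segment of three points. Only finitely many of these sets meet $J$.

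For a square, the coefficient $\omega(x)\lambda_s(x)\lambda_t(x)$ is the same at all four corners, since $\omega$ is a product over the coordinates. The eight terms add up to this coefficient times
\[
2\bigl(u(x)-u(x+s)-u(x+t)+u(x+s+t)\bigr)^2 .
\]
A segment $\{y-s,y,y+s\}$ has two terms at its centre and one at each end. The coefficient at the centre is $\sigma_s^2\sqrt{\omega(y-s)\omega(y+s)}$. At the ends it is $(1-\kappa_s)\sigma_s^2\omega(y)$, which is the same number. The four terms add up to this number times $(u(y-s)-2u(y)+u(y+s))^2$.
\end{proof}

Given $u:J\to\RR$, extend it first to $V_1$ and then to $V_2$ by requiring $\sum_{s\in A(y)}h_s(y)=0$, and by zero elsewhere. Each value $u(y)$ is a weighted average of values already defined, and the values on $V_1$ are those that minimize $\mathcal E$. Define
\[
(\mathcal Lu)(x)=-\sum_{s\in\Sigma}h_s(x)\qquad(x\in J).
\]
Summation by parts shows that $\mathcal L$ is self-adjoint on $\ell^2(J,\omega)$ and that $\langle u,\mathcal Lu\rangle=\mathcal E(u)$. Its kernel consists of the constants, because any two points of $J$ are joined within $J$ by moves of length at most two.

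Apply Lemma~\ref{LMboch} to this extension. The double sum over $s,t$ equals $(\mathcal Lu)(x)^2$ for $x\in J$. It is nonpositive elsewhere, by Lemma~\ref{LMlocal}. An edge $\{x,x+s\}$ that meets $J$ contributes to the subtracted sum at both of its ends, and $\lambda_s(x)+\lambda_{-s}(x+s)\ge2\sigma_s$. Since $2\sigma_s\kappa_s\ge1/2$, we obtain
\[
\langle\mathcal Lu,\mathcal Lu\rangle\ge\tfrac12\,\mathcal E(u)=\tfrac12\langle u,\mathcal Lu\rangle .
\]
Thus every nonzero eigenvalue of $\mathcal L$ is at least $1/2$. Since our extension minimizes $\mathcal E$, every $g:\ZZ^n\to\RR$ satisfies
\[
\min_{m\in\RR}\sum_{x\in J}\omega(x)(g(x)-m)^2\le2\,\mathcal E(g).
\]
The bounds on $\omega$ and $c$, together with $2e^{1/2}<4$, give \eqref{poin}.

\section{The algorithm}\label{SCalg}

In this section we prove Theorem~\ref{THcount}.

\subsection{Small widths}

\begin{proposition}\label{PRsmall}
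If all widths of a jump system $J$ are at most $R$, then $|J|$ can be estimated with accuracy $\varepsilon$ using a number of arithmetic operations and oracle calls polynomial in $n$, $R$, and $1/\varepsilon$.
\end{proposition}
\begin{proof}
Consider the lazy walk that chooses $s,t\in\Sigma\cup\{0\}$ uniformly and moves from $x$ to $x+s+t$ if this point is in $J$. Extend a function on $J$ to $V_1$ by copying its value at a neighbour in $J$. Then \eqref{poin} shows that the walk has spectral gap at least $1/(16n(2n+1)^2R^2)$. As $|J|\le(R+1)^n$, it mixes in polynomial time from any starting point.

We now use the standard reduction from counting to sampling \cite{JVV86}. By sampling, find a value of $x_1$ that has probability at least $1/(2R+2)$, estimate this probability, and keep a sample with this value. Fix $x_1$ and continue with the next coordinate, using (F1).
\end{proof}

\subsection{Long segments}

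From now on $J$ is a finite jump system satisfying (SEP).

\begin{lemma}\label{LMlong}
Let $x,y\in J$ and $a\in\{0,\pm1\}^n$, and let $T$ be a positive integer with $a\cdot(y-x)\ge12n^2T$. Then there is a root $\beta$ such that $a\cdot\beta>0$ and $x+2j\beta\in J$ for $j=0,1,\dots,T$.
\end{lemma}
\begin{proof}
Assume $x=0$. While some $(y,0)$-increment increases $a\cdot y$, move $y$ by the 2-step axiom with this increment. Such a move does not decrease $a\cdot y$. We may therefore assume that every $(0,y)$-increment $t$ has $a\cdot t\ge0$. Then some step $s$ with $a\cdot s=1$ has $k:=s\cdot y\ge12nT$.

We use two further replacements of $y$, both within the box spanned by $0$ and $y$.
\begin{itemize}
\item[(i)] Move from $0$ towards $y$, always with first step $s$, until the $s$-component equals $k$. The other components of the resulting point have total absolute value at most $k$.
\item[(ii)] Suppose that, after (i), exactly $m\ge2$ other components are nonzero. One of them has absolute value at most $k/m$. Make it zero by moving towards $0$. The $s$-component remains at least $(1-1/m)k$.
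\end{itemize}
Alternating (i) and (ii) loses a factor of at most $n$ in the $s$-component. We arrive at a point
\[
y=ks+lt=l(s+t)+\tfrac{k-l}{2}\,(2s)\in J,\qquad k\ge12T,\quad0\le l\le k,
\]
where $t$ is a step in another coordinate. One of the two roots in this expression, say $\beta$, has a coefficient $\alpha\ge k/3\ge2T+2$, and $a\cdot\beta>0$. Let $\beta'$ be the other root.

Suppose that $b=2T\beta\notin J$, and let $a'$ be given by (SEP). Inequality \eqref{sep} at $0$ gives $a'\cdot\beta\le-1$. Since $\{\beta,\beta'\}=\{s+t,2s\}$, this implies $a'\cdot\beta'\le0$. Hence $a'\cdot(y-b)\le-(\alpha-2T)\le-2$, while $\odd(y-b)\le2$. This contradicts \eqref{sep} at $y$. Thus $2T\beta\in J$, and parity convexity gives the intermediate points.
\end{proof}

We now fix the parameters. Let $0<\theta\le1/(10n)$ be a rational number, to be chosen in Section~\ref{SCrec}, and put
\begin{gather*}
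K=96n^3,\qquad \eta=\frac1{4K},\qquad r_0=\frac\theta8,\qquad M=\frac{16K}{\theta^2},\qquad\delta=\frac{\theta}{6nM^2},\\
D=\Bigl\lceil\frac{5n}{\theta\eta}\Bigr\rceil,\qquad T_0=\Bigl\lceil\frac{2n^2D}{\delta}\Bigr\rceil,\qquad T_1=12n^2T_0,\qquad
\rho_*=\Bigl\lceil\frac{100n^4T_1}{\theta}\Bigr\rceil,\qquad R=48n^3\rho_* .
\end{gather*}
These numbers and their reciprocals are bounded by a polynomial in $n/\theta$. A coordinate $i$ is called \emph{wide} if $w_i>R$.

\begin{lemma}\label{LMframe}
Suppose that $J$ has $k\ge1$ wide coordinates. In polynomial time we can find a set $I$ of at least $k/3$ wide coordinates, a point $x^*\in J$, and, for each $i\in I$, an integer $\rho_i\ge\max\{\rho_*,w_i/K\}$ and a vector $\gamma_i$ of the form $e_i$ or $e_i\pm e_j$ with $j\notin I$, such that
\begin{equation}\label{frame}
x^*+2\sum_{i\in I}c_i\gamma_i\in J\qquad(c_i\in\ZZ,\ |c_i|\le\rho_i).
\end{equation}
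\end{lemma}
\begin{proof}
Let $x^0$ be the given point. For each wide $i$ put $\rho_i=\lfloor w_i/(48n^3)\rfloor$. Some $y\in J$ has $|y_i-x^0_i|\ge w_i/2\ge12n^2\cdot2n\rho_i$. By Lemma~\ref{LMlong}, there are $\epsilon_i\in\{\pm1\}$ and a vector $\gamma_i$, equal to $e_i$ or to $e_i\pm e_{j(i)}$ with $j(i)\ne i$, such that $x^0+4n\rho_i\epsilon_i\gamma_i\in J$. We find them by trying all candidates.

Consider the graph on the wide coordinates whose edges are the pairs $\{i,j(i)\}$ with $j(i)$ wide. No subgraph has more edges than vertices, so the graph can be 3-coloured greedily. Let $I$ be a largest colour class and put $x^*=x^0+2\sum_{i\in I}\rho_i\epsilon_i\gamma_i$. Each point in \eqref{frame} is a convex combination of $x^0$ and the points $x^0+4n\rho_i\epsilon_i\gamma_i$, so it lies in $J$ by parity convexity.
\end{proof}

We translate $J$ so that $x^*=0$. For $x\in\ZZ^n$, $z\in\ZZ^I$, and $r>0$ define
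\begin{gather*}
z(x)=(\lfloor x_i/2\rfloor)_{i\in I},\qquad J_z=\{x\in J\mid z(x)=z\},\qquad\nu(z)=|J_z|,\\
B(r)=\{z\in\ZZ^I\mid |z_i|\le r\rho_i\ (i\in I)\},\qquad J(r)=\{x\in J\mid z(x)\in B(r)\}.
\end{gather*}
The sets $J_z$ and $J(r)$ are intersections of $J$ with boxes, and $J(K)=J$. A nonempty $J_z$ has at most $2k/3$ wide coordinates.

\subsection{Contraction}

The next lemma says that, apart from a very small fraction of the points, the fibres $J_z$ lose little when $z$ is moved towards the origin and then perturbed.

\begin{lemma}\label{LMcontr}
For each $r\ge r_0$ there is a set $G\subseteq J(r)$ with $|G|\ge(1-\delta)|J(r)|$ and the following property. If $\theta\le\tau\le1/2$ and $z,z'\in\ZZ^I$ satisfy $|z_i'-(1-\tau)z_i|\le\tau\rho_i/4$ for all $i\in I$, then
\begin{equation}\label{contr}
\nu(z')\ge(1-\tau)^n\,|G\cap J_z| .
\end{equation}
\end{lemma}
\begin{proof}
Write $J'=J(r)$. Let $U$ be the linear span of the roots $\beta$ such that $y,\ y+2T_1\beta\in J'$ for some $y$. By \eqref{frame} and $2T_1\le r_0\rho_i$, every $\gamma_i$ lies in $U$. The space $U^\perp$ is defined by equations of the forms $x_i=0$ and $x_i=\pm x_j$. It therefore has a basis $a^1,\dots,a^m\in\{0,\pm1\}^n$ with disjoint supports. Let $Q$ be the matrix with these rows. Define $G$ as the set of $x\in J'$ such that
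\begin{equation}\label{good}
a\cdot x\ge\min_{y\in J'}a\cdot y+D\qquad\text{for all }a\in\{0,\pm1\}^n\setminus U^\perp .
\end{equation}

\smallskip\noindent
Claim A: $|J'\setminus G|\le\delta|J'|$.

Let $x\in J'$ violate \eqref{good} for $a$. Since $a\notin U^\perp$, the maximum and minimum of $a$ on $J'$ differ by at least $2T_1$. Hence $a\cdot(y-x)\ge2T_1-D\ge12n^2T_0$ for some $y\in J'$. By Lemma~\ref{LMlong} for $J'$, there is a root $\beta$ with $a\cdot\beta>0$ such that the line $x+2\ZZ\beta$ contains more than $T_0$ points of $J'$. In the direction $\beta$, the point $x$ is among the first $D$ of them. Summing over the lines and the roots gives $|J'\setminus G|\le2n^2(D/T_0)|J'|\le\delta|J'|$.

\smallskip\noindent
Claim B: For each $p\in J'$ there is $q\in(\conv J')\cap(p+U)$ with $\|q\|\le24n^4T_1$.

Choose a rational point $q$ of minimum norm in this set, and suppose $q\ne0$. For a suitable integer $h$, both $hq$ and $0$ lie in the $h$-fold Minkowski sum of $J'$. Apply (F3) at $hq$ to the intersection of this sum with the box spanned by $hq$ and $0$. Together with Farkas' lemma, it gives
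\[
-q=\sum_j\alpha_j\beta_j,\qquad\alpha_j>0,
\]
where each $\beta_j$ is a nonzero integer vector of norm at most two, is sign-compatible with $-q$, and satisfies $q+\beta_j/h\in\conv J'$.

No nontrivial nonnegative combination of the $\beta_j$ lies in $U$, since a small move along it would reduce $\|q\|$. By Gordan's theorem there is $\zeta\in\RR^m$ with $\zeta\cdot Q\beta_j>0$ for all $j$. Each $Q\beta_j$ is an integer vector of norm at most two. These inequalities therefore depend only on the signs of the components of $\zeta$ and on the order of their absolute values. We may thus take $\zeta$ integral with components in $[-m,m]$. It follows that
\[
\|q\|\le2\sum_j\alpha_j\le-2\,\zeta\cdot Qq\le2n\|Qp\| .
\]
Finally $|a^j\cdot p|<12n^2T_1$ for each $j$, since otherwise Lemma~\ref{LMlong} would give a root in $U$ that is not orthogonal to $a^j$. This proves Claim B.

\smallskip
Put $\Lambda=U\cap\ZZ^n$ and $\Lambda_0=\{v\in\Lambda\mid v_i=0\ (i\in I)\}$. It suffices to show that, for each $p\in G$, the coset $C=p+2\Lambda$ satisfies
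\begin{equation}\label{coset}
|C\cap J_{z'}|\ge(1-\tau)^n|C\cap J_z| .
\end{equation}
Indeed, \eqref{contr} then follows by summing over these cosets.

The description of $U^\perp$ shows that $\Lambda_0$ has a basis of vectors of norm at most two. Hence $2\Lambda_0$ has a fundamental parallelepiped $F$ whose points have norm at most $2n$. Take $q$ as in Claim B and put $c=(1-\eta)q+\eta p$. Let $o_i\in\{0,1\}$ be the residue of $p_i$ modulo $2$, and define
\[
\Psi(\xi)=(1-\tau)\xi+\tau\Bigl(c+\sum_{i\in I}v_i\gamma_i\Bigr),\qquad
v_i=\frac{2(z_i'-(1-\tau)z_i)}{\tau}+o_i-c_i .
\]
Since $\eta|p_i|\le\rho_i/4$ and $1+\|q\|\le\rho_*/4$, we have $|v_i|\le\rho_i$.

Let $x\in C\cap J_z$ and $\xi\in x+F$. Then $\Psi(\xi)\in p+U$, and its $i$th component is $2z_i'+o_i$ for each $i\in I$. The point $x+2\sum_i(z_i'-z_i)\gamma_i$ of $C$ has the same two properties. Hence $\Psi(\xi)\in b+F$ for a unique $b\in C$ with $z(b)=z'$.

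\smallskip\noindent
Claim C: $b\in J$.

Suppose not. Take $a$ from (SEP) for $J$, and put $m_a=\min_{y\in J}a\cdot y$. By \eqref{sep} we have $a\cdot b\le m_a+n-1$. Since $x-b\in2\Lambda$, \eqref{sep} also gives $a\cdot(x-b)\ge1$. Thus $a\notin U^\perp$, and \eqref{good} gives $a\cdot p-m_a\ge D$.

Put $S=\sum_{i\in I}\rho_i|a\cdot\gamma_i|$. We claim that $(1-\eta)(a\cdot q-m_a)\ge S$. If $S=0$, this holds because $q\in\conv J$. Otherwise $S\ge\rho_*\ge4\|q\|$, and \eqref{frame} gives $m_a\le-2S$, so that $(1-\eta)(a\cdot q-m_a)\ge\frac34\cdot\frac74S\ge S$. Consequently
\[
a\cdot\Bigl(c+\sum_{i\in I}v_i\gamma_i\Bigr)-m_a\ge S+\eta D-S=\eta D .
\]
Since $a\cdot x\ge m_a$ and the points of $F$ have norm at most $2n$, we obtain $a\cdot b-m_a\ge\tau\eta D-4n\ge n$. This contradiction proves Claim C.

\smallskip
Thus $\Psi$ maps $(C\cap J_z)+F$ into $(C\cap J_{z'})+F$. It is a homothety of ratio $1-\tau$, and comparing volumes in dimension $\operatorname{rank}\Lambda_0\le n$ gives \eqref{coset}.
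\end{proof}

\subsection{A walk on the marginal}

Put $\ell_i=\lfloor\theta r_0\rho_i\rfloor$ for $i\in I$. Then $\ell_i\ge1/\theta$ and $w_i/\ell_i\le M$. Let $u$ be uniformly distributed on $\prod_{i\in I}\{0,\dots,\ell_i-1\}$, and let $\psi_\tau(z)=\lfloor(1-\tau)z\rfloor$, componentwise. For $\theta\le\tau\le1/2$ and every $y\in\ZZ^I$,
\begin{equation}\label{mult}
\sum_z\Pr[\psi_\tau(z)+u=y]\le\prod_{i\in I}\Bigl(\frac1{1-\tau}+\frac1{\ell_i}\Bigr)\le(1+3\tau)^n .
\end{equation}
Any point $y=\psi_\tau(z)+u'$ with $-1\le u_i'\le\ell_i$ satisfies $|y_i-(1-\tau)z_i|\le\theta r_0\rho_i$. Hence Lemma~\ref{LMcontr} applies with $z'=y$. Moreover, $z\in B(r)$ implies $y\in B(r)$ for $r\ge r_0$. Combining \eqref{contr} and \eqref{mult}, we obtain
\begin{equation}\label{push}
\sum_z|G\cap J_z|\Pr[\psi_\tau(z)+u=y]\le e^{5n\tau}\nu(y).
\end{equation}

\begin{lemma}\label{LMratio}
{\rm(1)} For $r\ge r_0$ we have $|J((1+\frac1{4n})r)|\le13\,|J(r)|$.

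\noindent
{\rm(2)} Every $y\in B(r_0)$ satisfies $\nu(y)\ge(1-2n\theta)\,|J(r_0)|/|B(r_0)|$.
\end{lemma}
\begin{proof}
(1) Take $G$ for the radius $r'=(1+\frac1{4n})r$, and let $\tau=1/(2n)$. If $z\in B(r')$, then $\psi_\tau(z)+u\in B(r)$. Summing \eqref{push} over $y\in B(r)$ gives $(1-\delta)|J(r')|\le e^{5/2}|J(r)|$.

(2) Take $G$ for the radius $r_0$. Inequality \eqref{contr} applies with $\tau=\theta$, $z'=y$, and every $z\in B(r_0)$. Average it over $z$.
\end{proof}

Define a symmetric proposal $p(y,y')$ on $\ZZ^I$ as follows. Choose $i\in I$ uniformly. With probability $1/2$, add $\pm\ell_i$ to $y_i$ with a uniform sign. Otherwise add a uniform integer from $(-\ell_i,\ell_i)$. For a distribution $\pi$ on $B(r)$, put
\[
\mathcal D_\pi(g)=\sum_{y,y'\in B(r)}p(y,y')\min\{\pi(y),\pi(y')\}\,(g(y)-g(y'))^2 .
\]

\begin{lemma}\label{LMweak}
Let $r\ge r_0$ and $\pi=\nu/|J(r)|$ on $B(r)$. Every $g:B(r)\to[0,1]$ satisfies
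\[
\Var_\pi(g)\le132\,n^2M^2\,\mathcal D_\pi(g)+11n\theta .
\]
\end{lemma}
\begin{proof}
Let $x$ be uniform on $J(r)$ and independent of $u$. Write $\psi=\psi_\theta$ and put
\[
Y=\psi(z(x))+u,\qquad\varphi(z)=\mathbb E_u\,g(\psi(z)+u).
\]
Since $e^{5n\theta}\le1+10n\theta\le2$, \eqref{push} shows that the law of $Y$ is within total variation distance $\delta+10n\theta$ of $\pi$. Hence
\begin{equation}\label{split}
\Var_\pi(g)\le\delta+10n\theta+\mathbb E_x\Var_u g(Y)+\Var_x\varphi(z(x)).
\end{equation}

Let $Y^{(i)}$ be obtained from $Y$ by resampling $u_i$. By \eqref{contr} and \eqref{mult}, for $y\ne y'$ we have
\[
\Pr[x\in G,\ Y=y,\ Y^{(i)}=y']\le\frac2{\ell_i}\min\{\pi(y),\pi(y')\},
\]
and $p(y,y')\ge1/(4n\ell_i)$ whenever the left-hand side is positive. The Efron--Stein inequality, applied for each $x\in G$, therefore gives
\begin{equation}\label{first}
\mathbb E_x\Var_u g(Y)\le\delta+4n\,\mathcal D_\pi(g).
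\end{equation}

For the last term of \eqref{split}, apply Theorem~\ref{THpoin} to $J(r)$ and the function $\varphi(z(\cdot))$. Only the coordinates $i\in I$ contribute. For each $x$, only one of the steps $\pm e_i$ changes $z(x)$, and it changes $\psi(z(x))_i$ by at most one. The resulting difference of $\varphi$ is zero, or it telescopes to
\[
\pm\frac1{\ell_i}\,\mathbb E\bigl[g(y+\ell_ie_i)-g(y)\bigr],\qquad y=\psi(z(x))+u',
\]
where $u'_i\in\{0,-1\}$ is fixed and the other components of $u'$ are distributed as in $u$. The values $y_i$ and $y_i+1$ together have at most four preimages under $t\mapsto\lfloor(1-\theta)t\rfloor$. Use this in coordinate $i$, the count in \eqref{mult} in the other coordinates, and \eqref{contr}. A given $y$ then occurs, jointly with $x\in G$, with probability at most $8\min\{\pi(y),\pi(y+\ell_ie_i)\}$. As $p(y,y+\ell_ie_i)\ge1/(4n)$ and $w_i/\ell_i\le M$, Jensen's inequality yields
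\begin{equation}\label{second}
\Var_x\varphi(z(x))\le4nM^2\bigl(32n\,\mathcal D_\pi(g)+n\delta\bigr).
\end{equation}
The lemma follows from \eqref{split}--\eqref{second}, because $2\delta+4n^2M^2\delta\le n\theta$.
\end{proof}

\begin{lemma}\label{LMmix}
Let $r\ge r_0$ and $e^{-1/8}\nu\le\tilde\nu\le e^{1/8}\nu$, and let $\tilde\pi$ be the distribution on $B(r)$ proportional to $\tilde\nu$. Start the lazy Metropolis chain for $\tilde\pi$ with proposal $p$ from a distribution bounded by $17\tilde\pi$. After $t=\lceil1056nM^2/\theta\rceil$ steps, its total variation distance from $\tilde\pi$ is at most $41\sqrt{n\theta}$.
\end{lemma}
\begin{proof}
Let $P$ be the transition operator, let $f\le17$ be the initial density, and put $g=P^tf/17$. Then $0\le g\le1$. Since the spectrum of $P$ lies in $[0,1]$,
\[
\mathcal D_{\tilde\pi}(g)=4\langle g,g-Pg\rangle_{\tilde\pi}\le2/t .
\]
As $\pi/2\le\tilde\pi\le2\pi$, Lemma~\ref{LMweak} gives $\Var_{\tilde\pi}(g)\le1056n^2M^2/t+22n\theta\le23n\theta$. The distance is therefore at most $\frac{17}2\sqrt{23n\theta}$.
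\end{proof}

\subsection{Proof of Theorem~\ref{THcount}}\label{SCrec}

Put $\varepsilon_*=\varepsilon/(8n^6)$ and $\theta=c_0(\varepsilon_*/n)^6$, where $c_0$ is a sufficiently small absolute constant. This determines $R$. We describe a recursive procedure for any accuracy $\varepsilon'\in[\varepsilon_*,\varepsilon]$.

If $J$ has no wide coordinate, we use Proposition~\ref{PRsmall}. Otherwise we apply Lemma~\ref{LMframe}. The first time a value $\nu(z)$ is needed, we find a point of $J_z$ by (F4), and we set $\tilde\nu(z)=0$ if there is none. If there is one, we compute an estimate $\tilde\nu(z)$ recursively with accuracy $\varepsilon'/8$. The value is stored for later use.

Each level of recursion reduces the number of wide coordinates by a factor of at least $3/2$. The depth is thus at most $1+\log_{3/2}k$, and every accuracy that occurs is at least $\varepsilon_*$.

Suppose for the moment that $\tilde\nu$ is a fixed table of estimates, all within the factor $e^{\pm\varepsilon'/8}$. Let $r_j=(1+\frac1{4n})^jr_0$, and let $m=O(n\log(n/\theta))$ be the first index with $r_m\ge K$. Write $W_j$ for the sum of $\tilde\nu$ over $B(r_j)$, and $\tilde\pi_j$ for the corresponding distribution. By Lemma~\ref{LMratio},
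\[
p_j:=W_{j-1}/W_j=\tilde\pi_j(B(r_{j-1}))\ge1/17,
\]
and the uniform distribution on $B(r_0)$ is bounded by $2\tilde\pi_0$.

To sample from $\tilde\pi_j$, start from a uniform point of $B(r_0)$ and run the chains for $\tilde\pi_0,\dots,\tilde\pi_j$ in turn, for $t$ steps each. By Lemma~\ref{LMmix} and the triangle inequality, the error is at most $41(m+1)\sqrt{n\theta}$. For small $c_0$ this is at most $\varepsilon'/(400m)$. Polynomially many independent samples therefore give, with probability at least $0.9$, estimates satisfying $|\hat p_j-p_j|\le\varepsilon'/(200m)$ for all $j$. In that case $\prod_j\hat p_j$ is within the factor $e^{\pm\varepsilon'/8}$ of $W_0/W_m$.

Next draw $y$ uniformly from $B(r_0)$. By Lemma~\ref{LMratio}(2), the random variable
\[
\frac{|B(r_0)|\,\nu(y)}{|J(r_0)|}-(1-2n\theta)
\]
is nonnegative, and its mean is $2n\theta$. By Markov's inequality, $|B(r_0)|\,\nu(y)$ is within the factor $e^{\pm\varepsilon'/8}$ of $|J(r_0)|$ with probability at least $0.9$. The procedure outputs
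\[
|B(r_0)|\,\tilde\nu(y)\Big/\prod_{j=1}^m\hat p_j .
\]
The numbers $\tilde\nu(y)$, $W_0$, and $W_m$ are within $e^{\pm\varepsilon'/8}$ of $\nu(y)$, $|J(r_0)|$, and $|J|$, respectively. Hence the output is within $e^{\pm5\varepsilon'/8}$ of $|J|$ with probability at least $0.8$.

The procedure reads at most $q_0=(n/\varepsilon)^{O(1)}$ entries of the table, a bound independent of $L$. By taking medians we give each entry failure probability at most $1/(40q_0)$. For the analysis, generate all entries in advance and replace each failed entry by the true value. The actual run agrees with the run on this corrected table until it reads a failed entry, which happens with probability at most $1/40$. The random choices can be simulated by fair bits with a further total error of $1/40$. The success probability is thus at least $3/4$.

Each call makes $(n/\varepsilon)^{O(1)}$ recursive calls and otherwise takes time polynomial in $n$, $1/\varepsilon$, and $\log L$. The bound on the depth gives the stated running time. This completes the proof.

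\section{Consequences}\label{SCappl}

Because the class is closed under intersection with boxes, counting yields sampling.

\begin{proposition}
For $J$ as in Theorem~\ref{THmain}, a random point whose law is within total variation distance $\varepsilon$ of the uniform distribution on $J$ can be generated in time $(n\log L/\varepsilon)^{O(\log n)}$.
\end{proposition}
\begin{proof}
Starting from $[-L,L]^n$, repeatedly bisect a side of the current box. Choose one of the halves with probability proportional to the estimated number of points of $J$ in it, detecting empty halves by (F4). A single point remains after at most $d=n\lceil\log_2(2L+1)\rceil$ rounds. Accuracy and failure probability $\varepsilon/(4d)$ for each estimate suffice.
\end{proof}

The result also covers degree sequences, the example that motivated M-convexity on jump systems \cite{Mur06}. Note that each sequence is counted once, however many subgraphs realize it.

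\begin{proposition}
Let $\Gamma$ be a multigraph on $n$ vertices with edge multiplicities written in binary, and let $L\ge2$ bound its degrees. The number of distinct degree sequences of spanning subgraphs of $\Gamma$ that lie in a given box can be estimated with accuracy $\varepsilon$ in time $(n/\varepsilon)^{O(\log n)}(\log L)^{O(1)}$.
\end{proposition}
\begin{proof}
If the edge $ij$ has multiplicity $c_{ij}$, the degree sequences form the Minkowski sum of the sets $\{t(e_i+e_j)\mid t=0,\dots,c_{ij}\}$. This is a c.p.\ jump system containing $0$. Membership is a capacitated perfect $b$-matching problem, which is solvable in polynomial time \cite[Chapter~32]{Sch03}. Use (F4) to find a point in the box, if there is one, and apply Theorem~\ref{THmain} to the intersection.
\end{proof}

\begin{remark}
The exponent $\log n$ comes only from the depth of the recursion. The recursion is needed because \eqref{poin} measures lengths by coordinate widths, whereas a sum of wide coordinates may have a much smaller range. Whether Theorem~\ref{THmain} holds with a running time polynomial in $n$, $1/\varepsilon$, and $\log L$ is left open.
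\end{remark}

\end{document}
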